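# Two-Sided Averaging under Dependent Noise: A low-degree barrier and a matching procedure for matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided nearest neighbors aims to complete a matrix from a Hölder latent factor model as accurately as an oracle that knows the latent factors. Its analysis assumes independent noise, and its authors ask for a version that handles dependence across users and over time. We quantify how much such a version can achieve. For Gaussian noise with bounded covariance, we prove three results. (1) The oracle rate remains statistically attainable. (2) If both rows and columns are correlated, low-degree polynomial estimators miss this rate by a polynomial factor, even when the total correlation of each entry with all the others tends to zero. At constant total correlation they lose the entire advantage of two-sided over one-sided averaging. (3) A polynomial-time procedure matches the lower bound up to logarithmic factors in the regime of the oracle guarantee. In particular, it attains the oracle rate when only rows, or only columns, are correlated. The lower bound uses a separable noise covariance that cancels the signal's contribution to all expected differences between row distances, and between column distances.

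## 1 Introduction

In matrix completion one estimates $\Theta=(\theta_{ij})\in\mathbb R^{n\times m}$ from

$$
X_{ij}=\begin{cases}\theta_{ij}+\epsilon_{ij}&\text{if }A_{ij}=1,\\ *&\text{if }A_{ij}=0.\end{cases}\tag{1}
$$

A non-linear factor model takes $\theta_{ij}=f(u_i,v_j)$, where $f$ is an unknown $\lambda$-Hölder function and the factors $u_i,v_j$ are hidden.

Suppose for now that $n=m$ and that all factors have dimension $d$. Averaging over similar rows alone has the benchmark mean squared error (MSE) $n^{-2\lambda/(2\lambda+d)}$. We call this the *one-sided rate*. Singular value thresholding also attains it (Xu, 2018). An oracle that knows the factors averages over rows and columns together and obtains the faster rate $n^{-2\lambda/(\lambda+d)}$. Least squares over all partitions matches the oracle up to a term $\log n/n$, but uses exhaustive search (Gao et al., 2015, 2016).

Sadhukhan, Paul and Dwivedi (2024) study the inexpensive two-sided nearest neighbor estimator (TS-NN). They report an MSE bound equal to the oracle rate plus $n^{-1/2}$, and the oracle term dominates when $d>3\lambda$. Their discussion observes that peer effects, dependence over time, and dependence between the noise and the factors all occur in practice. It asks for a suitably adjusted TS-NN. Weak dependence costs the oracle only a constant factor, so one might expect the same of an adjusted algorithm. We show that this expectation fails for low-degree polynomials, a standard model of efficient estimation.

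The closest earlier lower bounds concern independent noise. Luo and Gao (2024) treat graphon estimation and biclustering. Even, Giraud and Verzelen (2025) give low-degree evidence that column structure helps to cluster the rows only when the columns can be clustered on their own. For square matrices, the block model bounds in these papers stop at a squared signal of about $n^{-1/2}$ per entry, which is the accuracy of pairwise distances. They therefore leave room for the oracle rate when $d>3\lambda$. Our bound goes past $n^{-1/2}$, up to the one-sided rate.

We use the cumulant inequality of Schramm and Wein (2022). As in Even et al. (2025), we evaluate cumulants by conditioning on the latent variables. Hiding a signal by cancelling its low moments is an established idea (Diakonikolas et al., 2017; Bandeira et al., 2020). For sparse PCA, d'Orsi et al. (2020) give evidence that small perturbations can move a computational threshold. The new ingredient here is the two-sided cancellation (6), which leaves the signal statistically recoverable.

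**Our contributions.** Let $\tau\le1$ be the smaller of the strengths of row and column dependence, defined in Section 2. For $d>3\lambda$ we obtain the following rates.

| Dependence | Unrestricted estimators | Efficient estimators |
|---|---|---|
| $\tau\le n^{-\lambda/(\lambda+d)}$ | $n^{-2\lambda/(\lambda+d)}$ | $n^{-2\lambda/(\lambda+d)}$ |
| $\tau> n^{-\lambda/(\lambda+d)}$ | $n^{-2\lambda/(\lambda+d)}$ | $(\tau/n)^{2\lambda/(2\lambda+d)}$ |

Each rate in the last column is attained in polynomial time. Up to logarithmic factors, it is also a lower bound for polynomials of polylogarithmic degree. The theorems allow rectangular matrices and unequal latent dimensions.

**Organization.** Section 2 gives the model, Section 3 the algorithm, and Section 4 the guarantees. Section 5 discusses their scope. The proofs are in the appendices.

**Notations.** We take $n,m\ge2$ and write $N=nm$. The collections of row and column factors are $\mathcal U$ and $\mathcal V$. We use $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, $\circ$ for the entrywise product and $\otimes$ for the Kronecker product. Positive constants $c,C$ depend only on the fixed parameters $\lambda,L,M,d_1,d_2,p$ below.

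## 2 Problem set-up

The first three assumptions are those of Sadhukhan et al. (2024).

**Assumption 1 (Non-linear factor model).** We have $\theta_{ij}=f(u_i,v_j)$, where $|f|\le M$ and $|f(x)-f(x')|\le L\|x-x'\|_\infty^\lambda$. Here $0<\lambda\le1$ and $L,M>0$.

**Assumption 2 (Latent factors).** The factors are independent, with $u_i$ uniform on $[0,1]^{d_1}$ and $v_j$ uniform on $[0,1]^{d_2}$.

**Assumption 3 (Missingness).** The $A_{ij}$ are i.i.d. Bernoulli$(p)$, independent of the factors and the noise, for a fixed $p\in(0,1]$.

**Assumption 4 (Weakly dependent noise).** Given $\mathcal U,\mathcal V$, the matrix $E=(\epsilon_{ij})$ is centered Gaussian with unit variances and covariance $\Sigma\preceq4I_N$. For given $\tau_{row},\tau_{col}\in[0,1]$, the matrices

$$
\Gamma_{row}=\tfrac1m\mathbb E[EE^\top\mid\mathcal U,\mathcal V],\qquad
\Gamma_{col}=\tfrac1n\mathbb E[E^\top E\mid\mathcal U,\mathcal V]
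$$

satisfy $\|\Gamma_{row}-I\|_{op}\le\tau_{row}$ and $\|\Gamma_{col}-I\|_{op}\le\tau_{col}$.

Bounded covariance eigenvalues are the classical notion of weak dependence in approximate factor models (Chamberlain and Rothschild, 1983). The covariance may depend on the factors, as when similar users influence one another.

We measure an estimator by its worst-case MSE,

$$
\mathcal R(\widehat\Theta)=\sup\ \frac1N\,\mathbb E\|\widehat\Theta-\Theta\|_F^2,
$$

where the supremum is over all functions and noise laws allowed above. The relevant rates are

$$
\rho_*=N^{-\frac{2\lambda}{2\lambda+d_1+d_2}},\qquad
\rho_{row}=\Big(\frac{\tau_{row}}n\Big)^{\frac{2\lambda}{2\lambda+d_1}},\qquad
\rho_{col}=\Big(\frac{\tau_{col}}m\Big)^{\frac{2\lambda}{2\lambda+d_2}},
$$

and $\rho=\min(\rho_{row},\rho_{col})$.

An estimator has *degree at most $D$* if each $\widehat\theta_{ij}$ is a polynomial of degree at most $D$ in the observed entries. Its coefficients may depend arbitrarily on $A$ and on the model parameters.

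## 3 Algorithm

TS-NN finds row and column neighbors separately. Our procedure finds them in sequence. It first groups the less correlated side. Averaging over those groups shrinks the noise covariance on the other side, which can then be grouped too. Even et al. (2025) use this order of operations for biclustering. We combine it with a variant of minimum trace factor analysis (Shapiro, 1982), which handles the unknown covariance and needs no separation between groups.

For a partition of the rows or columns, consider the orthogonal projection that averages within its blocks. Let $\mathcal P_K$ be the set of such projections with at most $K$ blocks. For a square matrix $\Delta$, put

$$
\|\Delta\|_{perm}=\max_\pi\sum_i|\Delta_{i,\pi(i)}|,
$$

where $\pi$ ranges over permutations.

The subroutine $\mathrm{Group}(S,K,\beta,\gamma)$ first finds $\widehat F$ solving

$$
\min\ \operatorname{tr}F\quad\text{subject to}\quad F\succeq0,\quad S=F+\Delta_1+\Delta_2,\quad\|\Delta_1\|_{op}\le\beta,\quad\|\Delta_2\|_{perm}\le\gamma.\tag{2}
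$$

It then returns $\widehat P\in\mathcal P_K$ with

$$
\langle I-\widehat P,\widehat F\rangle\le10\min_{P\in\mathcal P_K}\langle I-P,\widehat F\rangle.\tag{3}
$$

If (2) is infeasible, it returns the one-block partition.

Both steps take polynomial time. By duality for the assignment problem, $\|\Delta\|_{perm}\le\gamma$ holds exactly when there are $a,b$ with $|\Delta_{ii'}|\le a_i+b_{i'}$ and $\sum_i(a_i+b_i)\le\gamma$. So (2) is a semidefinite program, and inverse-polynomial accuracy suffices. Step (3) is a 10-approximation to $K$-means for points with Gram matrix $\widehat F$ (Ahmadian et al., 2020).

Set $Y_{ij}=X_{ij}/p$ for observed entries and $Y_{ij}=0$ otherwise. Define

$$
k=\big\lceil(\rho_*\vee\rho_{col})^{-1/(2\lambda)}\big\rceil,\qquad K_1=k^{d_1},\qquad K_2=k^{d_2},
$$

$$
\nu=4+\frac{1+M^2}{p},\qquad x_0=2(n+m)\log N,\qquad\gamma=C_0\big(\sqrt{Nx_0}+x_0\big),
$$

where $C_0$ is a sufficiently large constant. The procedure has three steps.

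1. Form $S_{col}$ by multiplying the diagonal of $Y^\top Y$ by $p$ and then subtracting $nI$. Let $\widehat Q=\mathrm{Group}(S_{col},K_2,n\tau_{col},\gamma)$.
2. Let $\widehat P=\mathrm{Group}(Y\widehat QY^\top,K_1,\nu K_2,\gamma)$.
3. Return the two-sided average $\widehat PY\widehat Q$, with its entries clipped to $[-M,M]$.

If $\rho_{row}<\rho_{col}$, apply the procedure to the transposed matrix. We call the result $\widehat\Theta^{seq}$.

## 4 Theoretical guarantees

### 4.1 Estimation without computational constraints

We use the intermediate regime of Sadhukhan et al. (2024),

$$
m^{d_1/(2\lambda+d_2)}\le n\le m^{(2\lambda+d_1)/d_2}.\tag{4}
$$

**Theorem 1.** *Under Assumptions 1–4, some estimator satisfies*

$$
\mathcal R(\widehat\Theta)\le C\Big(\rho_*+\frac{\log N}{n\wedge m}\Big).
$$

*Under (4), every estimator has $\mathcal R(\widehat\Theta)\ge c\rho_*$, even if it is given the latent factors.*

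This is the benchmark for what follows. Its proof, in Appendix A, adapts the least squares argument of Gao et al. (2016). Neither bound depends on $\tau_{row}$ or $\tau_{col}$.

### 4.2 The lower bound

Our main result shows that dependence does affect low-degree estimators.

**Theorem 2.** *Under Assumptions 1–4, suppose $\rho\ge\rho_*$ and $1\le D\le N$. Every estimator of degree at most $D$ satisfies*

$$
\mathcal R(\widehat\Theta)\ \ge\ \frac{c}{D^3\log N}\,
\min\left\{\Big(\frac{\tau_{row}}n\Big)^{\frac{2\lambda}{2\lambda+d_1}},\ \Big(\frac{\tau_{col}}m\Big)^{\frac{2\lambda}{2\lambda+d_2}}\right\}.
$$

*This remains true if the noise is restricted to separable covariances $\Sigma=\Gamma_{row}\otimes\Gamma_{col}$ with*

$$
\max_i\sum_{i'\ne i}|\Gamma_{row}(i,i')|\le\frac{\tau_{row}}2,\qquad
\max_j\sum_{j'\ne j}|\Gamma_{col}(j,j')|\le\frac{\tau_{col}}2.\tag{5}
$$

The proof is in Appendix B. It draws a random Hölder function whose matrix has covariance $t(I+G_1)\otimes(I+G_2)$ given the factors. The matrices $G_1,G_2$ have zero diagonal and are supported on pairs of latent neighbors. The noise is chosen to exploit the identity

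$$
\underbrace{t(I+G_1)\otimes(I+G_2)}_{\text{signal}}
+\underbrace{(I-tG_1)\otimes(I-tG_2)}_{\text{noise}}
=(1+t)\big(I+t\,G_1\otimes G_2\big).\tag{6}
$$

Distinct entries in a common row or column are now uncorrelated. All pairs of rows therefore have the same expected TS-NN distance, whether or not they are neighbors. The same holds for columns.

Suppose a row has about $s_1$ neighbors and a column about $s_2$. The cancellation needs only $ts_1\lesssim\tau_{row}$ and $ts_2\lesssim\tau_{col}$. The oracle's signal-to-noise ratio is $ts_1s_2$, which can still be polynomially large. The proof shows that low-degree polynomials cannot use the surviving term $G_1\otimes G_2$.

### 4.3 A matching polynomial-time guarantee

**Theorem 3.** *Under Assumptions 1–4,*

$$
\mathcal R(\widehat\Theta^{seq})\le C\left(\rho_*+\rho+\sqrt{\frac{\log N}{n\wedge m}}\right).
$$

The proof is in Appendix C. The last term corresponds to the terms $n^{-1/2}+m^{-1/2}$ in the TS-NN bound. The three theorems give the following consequence, proved in Appendix D.

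**Corollary 1.** *Let Assumptions 1–4 hold, and let $1\le D\le N$.*

*(a) Suppose (4) holds and $\sqrt{\log N/(n\wedge m)}\le\rho_*$. The minimax risk is of order $\rho_*$. The estimator $\widehat\Theta^{seq}$ has risk at most $C(\rho_*+\rho)$. Every estimator of degree at most $D$ has risk at least $c(\rho_*+\rho)/(D^3\log N)$.*

*(b) Suppose $n=m$ and $\tau_{row}=\tau_{col}=1$, and put $d=d_1\wedge d_2$. For all $\lambda,d_1,d_2$, a truncated singular value decomposition has risk at most $Cn^{-2\lambda/(2\lambda+d)}$. Every estimator of degree at most $D$ has risk at least $cn^{-2\lambda/(2\lambda+d)}/(D^3\log N)$.*

For example, take $n=m$, $\lambda=1$ and $d_1=d_2=4$. The minimax rate is $n^{-2/5}$. It is attained efficiently if either dependence parameter is at most $n^{-1/5}$. If both are positive constants, the efficient rate is $n^{-1/3}$. Improving this by a factor $n^\delta$ requires degree at least $n^{\delta/3-o(1)}$.

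**Remark 1.** The upper bounds are proved for every value of the latent factors, and the lower bounds by averaging over them. All the results therefore also hold in the fixed-effects formulation, where the factors and $\Sigma$ are unknown constants included in the supremum.

**Remark 2.** Theorem 2 covers $p=1$. It thus applies to any missing-not-at-random model that includes full observation as a special case.

## 5 Discussion

The independence assumption behind two-sided averaging plays a computational role. Weak dependence leaves the minimax rate unchanged, and a sequential adjustment handles dependence in one direction. With dependence in both directions, low-degree estimators retain only as much of the two-sided gain as the less correlated direction permits.

Theorem 2 is unconditional for polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof; see Hsieh et al. (2026) on the status of that inference. Our hard covariance is aligned with the latent factors and has correlations of both signs. We do not determine the rate when the covariance is independent of the random factors, or when all correlations are nonnegative. Outside the cases of Corollary 1, our bounds need not meet.

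## Appendix A. Proof of Theorem 1

In all proofs of upper bounds we condition on $\mathcal U,\mathcal V$. Put $W=Y-\Theta$, which has mean zero. In the next lemma, matrices are viewed as vectors in $\mathbb R^N$.

**Lemma 1 (Quadratic forms).** *We have $\operatorname{Cov}(W)\preceq\nu I$. For a fixed matrix $T$ and $x\ge1$, each of the following holds with probability at least $1-8e^{-x}$.*

*(a) If $\|T\|_{op}\le1$, then $|Y^\top TY-\mathbb EY^\top TY|\le C(\sqrt{Nx}+x)$.*

*(b) If $T$ is an orthogonal projection of rank $r$, then $\|TW\|^2\le C(r+x)$.*

*Proof.* The covariance of $W$ is $\Sigma$ plus a diagonal matrix with entries $(1+\theta_{ij}^2)(1/p-1)$. This gives the first claim.

Let $0\preceq T\preceq I$, and let $\Phi$ be either $\|T^{1/2}Y\|$ or $\|T^{1/2}W\|$. Given $A$, it is a $(2/p)$-Lipschitz function of a standard Gaussian vector. The function $a\mapsto\mathbb E[\Phi\mid A=a]$ extends by the same formula to a convex function on $[0,1]^N$. Its increments are at most

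$$
p^{-1}\,\mathbb E\|(a-a')\circ(\Theta+E)\|\le p^{-1}\sqrt{1+M^2}\,\|a-a'\|.
$$

Lipschitz functions of a standard Gaussian vector are sub-Gaussian about their means, at the scale of the Lipschitz constant. By Talagrand's inequality, so are convex Lipschitz functions of independent $[0,1]$-valued variables (Vershynin, 2018, Section 5.2). Hence $\mathbb P(|\Phi-\mathbb E\Phi|>y)\le4e^{-cy^2}$ and $\operatorname{Var}\Phi\le C$. With probability at least $1-4e^{-x}$, it follows that

$$
|\Phi^2-\mathbb E\Phi^2|\le C\big(\sqrt{x\,\mathbb E\Phi^2}+x\big).
$$

For (a), symmetrize $T$, split it into positive and negative parts, and use $\mathbb E\|Y\|^2\le CN$. For (b), use $\mathbb E\|TW\|^2\le\nu r$. ∎

In Appendices A and C we take $x=x_0$, and each union bound has at most $N^{n+m}$ terms. Its failure probability is therefore at most $8/N$. Since the estimators are clipped, these failures add at most $C/N\le C\rho_*$ to the risk.

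Divide both latent cubes into cells of side $1/k$. Let $P^*\in\mathcal P_{k^{d_1}}$ and $Q^*\in\mathcal P_{k^{d_2}}$ average within the cells. Assumption 1 gives

$$
\|(I-P^*)\Theta\|_F^2,\quad\|\Theta(I-Q^*)\|_F^2,\quad\|\Theta-P^*\Theta Q^*\|_F^2\ \le\ NL^2k^{-2\lambda}.\tag{7}
$$

For the rest of this appendix, take $k=\lfloor N^{1/(2\lambda+d_1+d_2)}\rfloor$.

*Upper bound.* Let $\widetilde\Theta$ be the closest matrix to $Y$ that is block-constant with at most $k^{d_1}$ row blocks and $k^{d_2}$ column blocks. With $\bar\Theta=P^*\Theta Q^*$, optimality gives

$$
\|\widetilde\Theta-\Theta\|_F^2\le\|\bar\Theta-\Theta\|_F^2+2\langle W,\widetilde\Theta-\bar\Theta\rangle.\tag{8}
$$

The difference $\widetilde\Theta-\bar\Theta$ lies in one of at most $n^nm^m$ fixed subspaces, each of dimension at most $k^{d_1+d_2}+1$. By Lemma 1(b), the inner product is at most $C(k^{d_1+d_2}+x_0)^{1/2}\|\widetilde\Theta-\bar\Theta\|_F$. Together with (7), this yields

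$$
\|\widetilde\Theta-\Theta\|_F^2\le C(Nk^{-2\lambda}+k^{d_1+d_2}+x_0).
$$

Clipping $\widetilde\Theta$ proves the bound.

*Lower bound.* Use independent noise, and reveal the factors and all entries. For a cell $a$, let $g_a$ be $k$ times the $\ell_\infty$ distance to the complement of $a$ in its ambient Euclidean space. With independent uniform signs $\xi_{ab}$, set

$$
f(u,v)=\varepsilon\sum_{a,b}\xi_{ab}\,g_a(u)g_b(v),\qquad\varepsilon=ck^{-\lambda}.
$$

This satisfies Assumption 1 for small $c$. The signs are observed in independent Gaussian shift experiments, with squared signal sizes

$$
w_{ab}=\varepsilon^2\sum_ig_a(u_i)^2\sum_jg_b(v_j)^2.
$$

The total Bayes squared error is $\sum_{a,b}h(w_{ab})$ for a fixed function $h$ that is continuous and positive on $(0,\infty)$.

Condition (4) gives $n\ge k^{d_1}$ and $m\ge k^{d_2}$. Hence $\mathbb Ew_{ab}\ge c$ and $\mathbb Ew_{ab}^2\le C$. By the Paley–Zygmund and Markov inequalities, $w_{ab}$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $c$. The risk is thus at least $ck^{d_1+d_2}/N\ge c\rho_*$. ∎

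## Appendix B. Proof of Theorem 2

### B.1 The hard instance

Let $C_1$ be a sufficiently large constant. Set

$$
t=\frac{\rho}{2C_1D^3\log N},\qquad k=\lceil3\rho^{-1/(2\lambda)}\rceil,\qquad q_a=(3/k)^{d_a}\quad(a=1,2),
$$

and put $s_1=1\vee nq_1$ and $s_2=1\vee mq_2$.

The definition of $\rho$ gives $n\rho^{1+d_1/(2\lambda)}\le\tau_{row}$ and $m\rho^{1+d_2/(2\lambda)}\le\tau_{col}$. Multiplying these and using $\rho\ge\rho_*$ gives $\rho\le\tau_{row}\tau_{col}\le\tau_{row}\wedge\tau_{col}$. Since $q_a\le\rho^{d_a/(2\lambda)}$, we obtain

$$
\rho s_1\le\tau_{row},\qquad\rho s_2\le\tau_{col}.\tag{9}
$$

*Features.* Let $w_0,\dots,w_{k-1}$ be the standard basis of $\mathbb R^k$, and extend it by $w_{\ell+k}=-w_\ell$. For $x\in[0,1]$, write $2kx=\ell+y$ with $\ell$ an integer and $0\le y<1$. Define

$$
\phi(x)=\cos(\pi y/2)\,w_\ell+\sin(\pi y/2)\,w_{\ell+1},\qquad
\psi_a(u)=\phi(u^{(1)})\otimes\cdots\otimes\phi(u^{(d_a)}).
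$$

These maps have three properties.

- **(F1)** $\|\psi_a(u)\|_2=1$, $\|\psi_a(u)\|_1\le C$, and $\|\psi_a(u)-\psi_a(u')\|_1\le Ck\|u-u'\|_\infty$.
- **(F2)** For uniform $u$, the vectors $\psi_a(u)$ and $-\psi_a(u)$ have the same law.
- **(F3)** For uniform $u$ and any fixed $u'$, $\mathbb P(\langle\psi_a(u),\psi_a(u')\rangle\ne0)\le q_a$.

Property (F1) follows from the formula for $\phi$, and (F2) from $\phi(x+1/2)=-\phi(x)$. For (F3), note that $\langle\phi(x),\phi(x')\rangle=0$ unless $\ell-\ell'\in\{-1,0,1\}$ modulo $k$. That event has probability $3/k$ in each coordinate.

Let $H_1$ and $H_2$ be the Gram matrices of $(\psi_1(u_i))_i$ and $(\psi_2(v_j))_j$. Put $G_a=H_a-I$. Its entries lie in $[-1,1]$, and its diagonal is zero.

*Noise.* Let $\Omega$ be the event that, for $a=1,2$, each row of $G_a$ has at most $C_1s_aD\log N$ nonzero entries. A binomial variable with mean $\mu$ exceeds any $z\ge e^2\mu$ with probability at most $e^{-z}$. So (F3) and a union bound give

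$$
\mathbb P(\Omega^c)\le N^{1-C_1D}.\tag{10}
$$

Take $\Sigma=(I-tG_1)\otimes(I-tG_2)$ on $\Omega$, and $\Sigma=I$ otherwise. By (9), condition (5) holds. Consequently $\frac14I\preceq\Sigma\preceq\frac94I$, and Assumption 4 holds.

*Signal.* Let

$$
f_B(u,v)=\sqrt t\,\psi_1(u)^\top B\,\psi_2(v).
$$

The entries of $B$ are i.i.d., independent of everything else, and follow the $(D+1)$-point Gauss–Hermite quadrature law. This law has the moments of $N(0,1)$ through order $2D+1$. Its atoms are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt D$. They therefore lie in $[-2\sqrt D,2\sqrt D]$.

By (F1), $|f_B|\le C\sqrt{tD}$ and

$$
|f_B(x)-f_B(x')|\le C\sqrt{tD}\,\min(1,k\|x-x'\|_\infty)\le C\sqrt{tD}\,k^\lambda\|x-x'\|_\infty^\lambda.
$$

Since $tDk^{2\lambda}\le8/C_1$, every $f_B$ satisfies Assumption 1 when $C_1$ is large.

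### B.2 Reduction to cumulants

Write $Z=\Theta+E$ for the complete data matrix. Fix an entry $e_0=(i_0,j_0)$ and let $\xi=\theta_{e_0}$, so that $\mathbb E\xi^2=t$. The worst-case risk is at least the risk averaged over $B$, and $A$ is independent of $(\xi,Z)$. It therefore suffices to prove

$$
\mathbb E(g(Z)-\xi)^2\ge t/2\quad\text{for every polynomial }g\text{ of degree at most }D.\tag{11}
$$

For fixed factors and noise, $(g(Z)-\xi)^2$ is a polynomial of degree at most $2D$ in $B$. The left side of (11) is thus unchanged if $B$ has standard Gaussian entries. We make this replacement from now on.

For a sequence of entries $\mathbf e=(e_1,\dots,e_\ell)$, with repetitions allowed, let $\kappa_{\mathbf e}$ be the joint cumulant of $\xi,Z_{e_1},\dots,Z_{e_\ell}$. The next lemma is a form of Theorem 2.2 of Schramm and Wein (2022). We include its short proof.

**Lemma 2 (Cumulant inequality).** *For $\deg g\le D$, we have $\mathbb E(g(Z)-\xi)^2\ge t-\Lambda$, where*

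$$
\Lambda=\sum_{\ell=0}^D\frac{4^\ell}{\ell!}\sum_{|\mathbf e|=\ell}\kappa_{\mathbf e}^2.
$$

*Proof.* The moment–cumulant formula, applied to each monomial of $g$, gives

$$
\mathbb E[\xi g(Z)]=\sum_{\ell\le D}\frac1{\ell!}\sum_{|\mathbf e|=\ell}\kappa_{\mathbf e}\,\mathbb E\,\partial_{\mathbf e}g(Z).
$$

Because $\Sigma\succeq I/4$, we can realize $Z$ as $Z'+Z''/2$, where $Z''$ is standard Gaussian and independent of $Z'$. Apply Parseval's identity to the Hermite expansion in $Z''$, and then Jensen's inequality in $Z'$. This gives

$$
\mathbb Eg(Z)^2\ge\sum_{\ell\le D}\frac{4^{-\ell}}{\ell!}\sum_{|\mathbf e|=\ell}\big(\mathbb E\,\partial_{\mathbf e}g(Z)\big)^2.
$$

By Cauchy–Schwarz, $(\mathbb E[\xi g(Z)])^2\le\Lambda\,\mathbb Eg(Z)^2$. Expanding $\mathbb E(g(Z)-\xi)^2$ finishes the proof. ∎

### B.3 Bounding the cumulants

Write $e_h=(i_h,j_h)$. Given the factors, $(\xi,Z_{e_1},\dots,Z_{e_\ell})$ is centered Gaussian. By (6), its conditional covariances on $\Omega$ are

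$$
\begin{aligned}
V_{\{0,h\}}&=t\,H_1(i_0,i_h)H_2(j_0,j_h),\\
V_{\{h,h'\}}&=(1+t)\big(\mathbf 1\{e_h=e_{h'}\}+t\,G_1(i_h,i_{h'})G_2(j_h,j_{h'})\big)\qquad(h,h'\ge1).
\end{aligned}\tag{12}
$$

The law of total cumulance (Brillinger, 1969) writes a joint cumulant as a sum, over partitions of its arguments, of joint cumulants of conditional cumulants. Here only pairings contribute. Hence $\kappa_{\mathbf e}=0$ for even $\ell$. For $\ell=2r-1$, it is the sum over pairings of $\{0,\dots,2r-1\}$ of the joint cumulant of the $r$ conditional covariances.

Let $\kappa'_{\mathbf e}$ be the same sum, computed with the expressions (12) on the whole probability space:

$$
\kappa'_{\mathbf e}=\sum_{\text{pairings }\pi}\operatorname{cum}(V_b:b\in\pi).
$$

We first bound $\kappa'_{\mathbf e}$, and then its difference from $\kappa_{\mathbf e}$. Both bounds use

$$
\operatorname{cum}(V_b:b\in\pi)=\sum_{\mathcal S}(-1)^{|\mathcal S|-1}(|\mathcal S|-1)!\prod_{S\in\mathcal S}\mathbb E\prod_{b\in S}V_b,\tag{13}
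$$

where $\mathcal S$ ranges over partitions of the $r$ pairs. The absolute values of the coefficients sum to at most $r^r$.

**Lemma 3.** *Let $r_1$ and $r_2$ be the numbers of distinct rows and columns among $e_0,\dots,e_{2r-1}$. Then $\kappa'_{\mathbf e}=0$ unless $r_1,r_2\le r$. Moreover,*

$$
|\kappa'_{\mathbf e}|\le(2r-1)!!\;r^r(2t)^r\,q_1^{(r_1-1)/2}q_2^{(r_2-1)/2}.
$$

*Proof.* Fix a pairing $\pi$. The indicator terms in (12) occur only when $r\ge2$. They can be deleted, because a cumulant of order at least two is unchanged by adding constants to its arguments.

Each $V_b$ is then a scalar of size at most $2t$, times a row factor, times a column factor. Denote the row factor by $\alpha_b$. It equals $H_1(i_0,i_h)$ if $b=\{0,h\}$, and $G_1(i_h,i_{h'})$ if $b=\{h,h'\}$ with $h,h'\ge1$. Since $\mathcal U$ and $\mathcal V$ are independent, each product in (13) splits into a row part and a column part. The row part is

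$$
\prod_{S\in\mathcal S}\mathbb E\prod_{b\in S}\alpha_b.\tag{14}
$$

Suppose some row occurs an odd number of times among $i_0,\dots,i_{2r-1}$. It then occurs an odd number of times within some block $S$. Reversing the sign of its feature vector shows, by (F2), that (14) is zero. A nonzero value therefore requires $r_1\le r$.

Now view each pair $\{h,h'\}$ as an edge between rows $i_h$ and $i_{h'}$. If a pair not containing $0$ is a loop, then (14) is zero, because $G_1$ has zero diagonal. This is where the cancellation (6) is used. Otherwise, every row in the sequence other than $i_0$ is an endpoint of a non-loop edge.

Let $r_S$ be the number of rows touched by the non-loop edges of a block $S$. These edges contain a forest with at least $r_S/2$ edges. Remove its leaves one at a time and apply (F3). This shows that all its factors are nonzero with probability at most $q_1^{r_S/2}$. Since $|\alpha_b|\le1$ and $\sum_Sr_S\ge r_1-1$, the absolute value of (14) is at most $q_1^{(r_1-1)/2}$.

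The column part is treated identically. Summing over $\mathcal S$ and over the $(2r-1)!!$ pairings proves the lemma. ∎

For a given $r_1\le r$, there are at most $n^{r_1-1}r^{2r-1}$ sequences $(i_1,\dots,i_{2r-1})$. The sum of $q_1^{r_1-1}$ over all sequences with $r_1\le r$ is thus at most $r^{2r}s_1^{r-1}$. The corresponding sum for columns is at most $r^{2r}s_2^{r-1}$.

Define $\Lambda'$ like $\Lambda$, with $\kappa'$ in place of $\kappa$. Using $((2r-1)!!)^2/(2r-1)!\le2r\le2^r$ and $r\le2^{r-1}$, we get

$$
\Lambda'\le\sum_{r=1}^D(128\,r^6t^2)^r(s_1s_2)^{r-1}
\le128\,t^2\sum_{r\ge1}\big(2^{13}D^6t^2s_1s_2\big)^{r-1}.
$$

By (9), $ts_a\le1/(2C_1D^3)$. Therefore $\Lambda'\le256\,t^2$ for large $C_1$.

It remains to account for $\Omega^c$. The true conditional covariances and the expressions (12) are bounded by $2$, and they agree on $\Omega$. Exchanging one for the other changes each product in (13) by at most $r2^{r+1}\mathbb P(\Omega^c)$. Since $r\le D\le N$ and $N\ge4$, (10) gives

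$$
|\kappa_{\mathbf e}-\kappa'_{\mathbf e}|\le(2r)^r\,r^{r+1}\,2^{r+1}\,\mathbb P(\Omega^c)\le N^{(6-C_1)D}.
$$

There are $N^\ell$ sequences of length $\ell$, so

$$
\Lambda\le2\Lambda'+2e^4N^{(13-2C_1)D}\le512\,t^2+2e^4N^{(13-2C_1)D}.
$$

Finally, $N^{-1}\le\rho_*\le\rho\le1$ implies $N^{-5}/(2C_1)\le t\le1/(2C_1)$. For large $C_1$, each of the last two terms is therefore at most $t/4$. Lemma 2 now gives (11), which proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We begin with a deterministic guarantee for the subroutine.

**Lemma 4 (Grouping).** *If $F$ is feasible for (2), the output $\widehat P$ satisfies*

$$
\langle I-\widehat P,F\rangle\le11\min_{P\in\mathcal P_K}\langle I-P,F\rangle+24(K\beta+\gamma).
$$

*Proof.* Let $P_0$ attain the minimum, and call its value $b$. Put $\Delta=F-\widehat F$ and $\zeta=2(K\beta+\gamma)$.

Every $P\in\mathcal P_K$ has nuclear norm at most $K$. It is also doubly stochastic, and hence a convex combination of permutation matrices. Since $F$ and $\widehat F$ are both feasible, $|\langle P,\Delta\rangle|\le\zeta$.

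Optimality gives $\operatorname{tr}\Delta\ge0$, and positive semidefiniteness gives $\langle I-P_0,\widehat F\rangle\ge0$. These two quantities satisfy

$$
\operatorname{tr}\Delta+\langle I-P_0,\widehat F\rangle=b+\langle P_0,\Delta\rangle\le b+\zeta,
$$

so each is at most $b+\zeta$. By (3),

$$
\langle I-\widehat P,F\rangle=\langle I-\widehat P,\widehat F\rangle+\operatorname{tr}\Delta-\langle\widehat P,\Delta\rangle\le11b+12\zeta.\qquad∎
$$

By symmetry, assume $\rho=\rho_{col}$. Note that $\|\Delta\|_{perm}=\max_\Pi\langle\Pi,\Delta\rangle$, where $\Pi$ ranges over signed permutation matrices.

*Columns.* The diagonal correction in Step 1 gives

$$
\mathbb ES_{col}=\Theta^\top\Theta+n(\Gamma_{col}-I).
$$

For each $\Pi$, the quantity $\langle\Pi,S_{col}\rangle$ is a constant plus a quadratic form in $Y$ of operator norm at most one. Lemma 1(a) and a union bound give $\|S_{col}-\mathbb ES_{col}\|_{perm}\le\gamma$. Thus $\Theta^\top\Theta$ is feasible in Step 1. Lemma 4 and (7) yield

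$$
\|\Theta(I-\widehat Q)\|_F^2\le C\big(Nk^{-2\lambda}+nK_2\tau_{col}+\gamma\big).\tag{15}
$$

*Rows.* For a fixed $Q\in\mathcal P_{K_2}$,

$$
\mathbb E[YQY^\top]=\Theta Q\Theta^\top+\mathbb E[WQW^\top].
$$

Let $(y_h)$ be an orthonormal basis of the range of $Q$. For every unit vector $a$, the bound $\operatorname{Cov}(W)\preceq\nu I$ gives

$$
0\le a^\top\mathbb E[WQW^\top]a=\sum_h\mathbb E(a^\top Wy_h)^2\le\nu K_2.
$$

Next, $\langle\Pi,YQY^\top\rangle$ is the quadratic form in $Y$ with matrix $\Pi\otimes Q$, whose operator norm is at most one. There are at most $(2n)^nm^m\le N^{n+m}$ pairs $(\Pi,Q)$. By Lemma 1(a),

$$
\|YQY^\top-\mathbb E[YQY^\top]\|_{perm}\le\gamma
$$

holds simultaneously for all $Q$. In particular it covers the data-dependent $\widehat Q$, so no sample splitting is needed. Hence $\Theta\widehat Q\Theta^\top$ is feasible in Step 2. Since $\|(I-P^*)\Theta\widehat Q\|_F\le\|(I-P^*)\Theta\|_F$, Lemma 4 and (7) give

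$$
\|(I-\widehat P)\Theta\widehat Q\|_F^2\le C\big(Nk^{-2\lambda}+K_1K_2+\gamma\big).\tag{16}
$$

*Averaging.* Lemma 1(b), applied to all projections $P\otimes Q$, gives

$$
\|\widehat PW\widehat Q\|_F^2\le C(K_1K_2+x_0).\tag{17}
$$

We have the decomposition

$$
\widehat PY\widehat Q-\Theta=\widehat PW\widehat Q-(I-\widehat P)\Theta\widehat Q-\Theta(I-\widehat Q).
$$

If $x_0>N$, the theorem follows from clipping alone. Otherwise, (15)–(17) show that

$$
\mathcal R(\widehat\Theta^{seq})\le C\left(k^{-2\lambda}+\frac{\tau_{col}k^{d_2}}m+\frac{k^{d_1+d_2}}N+\sqrt{\frac{\log N}{n\wedge m}}\right).
$$

For the choice of $k$ in Section 3, each of the first three terms is at most $C(\rho_*\vee\rho_{col})$. ∎

## Appendix D. Proof of Corollary 1

For (a), Theorems 1 and 3 give the minimax rate and the upper bound. The low-degree bound follows from Theorem 1 if $\rho<\rho_*$, and from Theorem 2 otherwise.

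For (b), we have $\rho=n^{-2\lambda/(2\lambda+d)}$. Let $f$ depend only on the first $d$ coordinates of each factor. Appendix B then applies with both dimensions equal to $d$, and its hypothesis $\rho\ge n^{-2\lambda/(\lambda+d)}$ holds. This gives the lower bound.

For the upper bound, let $\widetilde\Theta$ be a best approximation to $Y$ of rank at most $k^d$. By (7), one of $P^*\Theta$ and $\Theta Q^*$ has rank at most $k^d$ and squared error at most $NL^2k^{-2\lambda}$. Use it as $\bar\Theta$ in (8). Then

$$
\langle W,\widetilde\Theta-\bar\Theta\rangle\le\sqrt{2k^d}\,\|W\|_{op}\,\|\widetilde\Theta-\bar\Theta\|_F.
$$

Apply Lemma 1(b) with $r=1$ and $x=Cn$ to the matrices $ab^\top$, where $a,b$ range over a $1/4$-net of the unit sphere. This gives $\|W\|_{op}^2\le Cn$ with probability at least $1-e^{-n}$. The clipped estimator therefore has risk at most $C(k^{-2\lambda}+k^d/n)$. Take $k=\lceil n^{1/(2\lambda+d)}\rceil$. ∎
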